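# Exponential, Power and Interior Penalty Functions: Their First-Order Complexity for Smooth Strongly Concave Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty functions are compared by the number of their values and gradients that the best deterministic method needs to solve a nonlinear program. The program has a smooth strongly concave objective, $m$ smooth convex constraints, bounded multipliers and condition number $\kappa$. The dimension is unrestricted, and only evaluations are counted. Up to logarithmic factors, the worst-case number is $m+m^{1/(2p)}\sqrt\kappa$ for the exterior penalty of fixed power $p\ge2$, and $m+\sqrt\kappa$ for the exponential penalty. No differentiable separable penalty improves on the latter by more than logarithmic factors. Interior penalties admit no finite bound on the same class, even with one constraint and an interior starting point.

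---

We study the nonlinear program (NLP)

$$\underset{x\in E^n}{\text{maximize}}\ f(x)\tag{1}$$

subject to

$$g_i(x)\le0,\qquad i=1,\dots,m,\tag{2}$$

with $f$ strongly concave, the $g_i$ convex, and all gradients Lipschitz continuous.

A penalty algorithm passes functions of the form

$$F_{r,s}(x)=f(x)-\frac1s\sum_{i=1}^m\theta\big(rg_i(x)\big),\qquad r,s>0,\tag{3}$$

to an unconstrained routine, which sees their values and gradients and nothing else. The classical exterior algorithms [4], [16] take

$$\theta_p(z)=\max(0,z)^p,\qquad1\le p<\infty,\tag{4}$$

most often with $p=2$. Interior algorithms [4] take a kernel $\theta$ that is infinite for $z\ge0$. Murphy [11] studied

$$\theta_\infty(z)=e^z,\tag{5}$$

as did Allran and Johnsen [1] and Evans and Gould [3].

Murphy argued for (5) on the grounds that it needs no interior starting point and yet can produce feasible trial solutions. His error bound $m/s$ concerns exact maximizers of (3), so it does not account for the work of finding them. It leaves open whether the exponential penalty makes NLP easier to solve than the older penalties do. We answer this question for first-order routines, allowing each penalty the best possible routine and the best possible choice of $r$ and $s$.

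Under conditions (a)–(c) below, the worst-case numbers of evaluations for deterministic methods are as follows. Logarithmic factors, which carry all the dependence on the accuracy, are omitted.

| Penalty | Evaluations |
|---|---|
| exponential | $m+\sqrt\kappa$ |
| exterior, fixed power $p\ge2$ | $m+m^{1/(2p)}\sqrt\kappa$ |
| any interior penalty | no finite bound |

The first two lines are both upper and lower bounds. Thus the quadratic penalty loses exactly a factor $m^{1/4}$ in the term containing $\kappa$, and no routine recovers it. The lower bounds require high dimension. The upper bounds take no account of arithmetic between evaluations.

Luenberger [10] showed that conjugate gradient steps can remove the effect of a large penalty parameter on the asymptotic rate. The closest global result is that of Xu [15], who obtains $O(m\sqrt\kappa\,|\ln\epsilon|^3)$ evaluations by applying cutting planes to the multipliers; see also Fomin and Gasnikov [5]. Zhang and Lan [17] obtain $O(\sqrt\kappa\,|\ln\epsilon|)$ evaluations, each of which returns all $m$ constraint gradients. These methods work with the individual constraints, and so do not distinguish one penalty function from another. For functions given only as a whole, Lin and Zhang [8] obtain order $k\sqrt\kappa\,|\ln\epsilon|$ when there are $k$ unknown smooth pieces, and Gladin [6] adapts cutting planes to low-dimensional structure in the gradients.

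Several of our tools are borrowed. The center of gravity method, searches in low-dimensional subspaces, and adaptively chosen hard problems are found in Nemirovski and Yudin [12]. Bubeck and Lee [2] search toward the center of a localization set. Converting margins into Gaussian measure is familiar in learning theory [7]. The lower bound of order $m$ follows the pattern of Ouyang and Xu [14]. The main new steps are Lemma 3, which confines the penalty gradients near a small subspace, and the constructions in Theorems 2(i) and 3.

## Complexity Results

Let $x^*$ be the optimal solution of NLP, and let $|\cdot|$ be the Euclidean norm. We call $x$ an *$\epsilon$-solution* if $f(x)\ge f(x^*)-\epsilon$ and $g_i(x)\le\epsilon$ for all $i$.

In one *evaluation* a method chooses $x$, $r$ and $s$, and receives $F_{r,s}(x)$ and $\nabla F_{r,s}(x)$. For $p=1$ we set $\theta_1'(0)=0$. Methods are deterministic, may use all earlier answers, and know the constants in the conditions below. For $p=\infty$ we read $1/p$ as $0$.

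**Theorem 1** Let $2\le p\le\infty$, $0<\epsilon\le1$ and $\kappa,G\ge1$. Assume that

(a) $f$ is strongly concave with modulus $1/\kappa$, each $g_i$ is convex, and all of these functions have 1-Lipschitz gradients on $E^n$;

(b) there are Lagrange multipliers $u_i^*\ge0$ at $x^*$ with $\sum_iu_i^*\le1$;

(c) $|x^*|\le1$, and the vectors $\nabla g_i(x^*)$ have norm at most $G$ and span a space of dimension at most $d$, where $d\le m$.

Then, with the kernel $\theta_p$, an $\epsilon$-solution can be found in at most

$$C_p\,\Lambda^{11}\big(d+m^{1/(2p)}\sqrt\kappa\big),\qquad\Lambda=\ln(3m\kappa G/\epsilon),\tag{6}$$

evaluations, where $C_p$ depends only on $p$.

The constants 1 in (a)–(c) fix the units. Suppose that $f$ has modulus $\mu$, that $\nabla f$ and the $\nabla g_i$ have Lipschitz constants $L_0$ and $L_1$, and that the multipliers sum to at most $U$. Multiplying the constraints by $U$ and rescaling gives (a)–(c) with $\kappa=\max(L_0,UL_1)/\mu$. One may always take $d=m$. Neither an interior point nor strict complementarity is required.

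Put $g_0=-f$ and $\gamma(x)=\max(0,g_1(x),\dots,g_m(x))$. The function $g_0+\sum_iu_i^*g_i$ is strongly convex, with least value $g_0(x^*)$ attained at $x^*$. By (b),

$$g_0(x)+\gamma(x)\ge g_0(x^*)+\frac{|x-x^*|^2}{2\kappa}.\tag{7}$$

In particular, every $\epsilon$-solution satisfies

$$|x-x^*|^2\le4\kappa\epsilon.\tag{8}$$

We first treat a single unconstrained problem. In Lemmas 1–4, $g_0,\dots,g_m$ are any convex functions with 1-Lipschitz gradients, and $\psi$ is convex and nondecreasing with a locally Lipschitz derivative. Let

$$\Phi(x)=g_0(x)+\sum_{i=1}^m\psi(g_i(x)),\qquad u_0(x)=1,\qquad u_i(x)=\psi'(g_i(x))\quad(i\ge1).$$

The $u_i$ are the trial multipliers, and $\nabla\Phi=\sum_{i=0}^mu_i\nabla g_i$. We have a starting point $x_0$, an unknown comparison point $\bar x$, and known constants $K,B,\rho,\Gamma\ge1$ such that

$$\psi''\le K(\psi'+\omega)\ \text{ almost everywhere},\qquad\omega=K/m,\tag{9}$$

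$$\sum_{i=0}^mu_i(x)\le K\quad\text{whenever }\Phi(x)\le\Phi(x_0)+1,\tag{10}$$

$$\Phi(x_0)\le\inf\Phi+B,\qquad|x_0-\bar x|\le\rho.\tag{11}$$

We also assume that $\nabla g_0(\bar x),\dots,\nabla g_m(\bar x)$ have norm at most $\Gamma$ and span at most $d\le m$ dimensions. The aim is to find $x$ with $\Phi(x)\le\Phi(\bar x)+2$. Write

$$D(y,x)=\Phi(y)-\Phi(x)-\nabla\Phi(x)\cdot(y-x).$$

**Lemma 1** For all $x$ and $y$,

$$D(y,x)\ge\frac12\sum_{i=0}^mu_i(x)\,|\nabla g_i(y)-\nabla g_i(x)|^2+\frac1K\sum_{i=1}^m\Big(\sqrt{u_i(y)+\omega}-\sqrt{u_i(x)+\omega}\Big)^2.$$

**Proof** Define $D_{g_i}$ and $D_\psi$ in the same way as $D$. Expanding the definitions gives

$$D(y,x)=\sum_{i=0}^mu_i(x)D_{g_i}(y,x)+\sum_{i=1}^mD_\psi\big(g_i(y),g_i(x)\big).$$

A convex function with 1-Lipschitz gradient satisfies $D_{g_i}(y,x)\ge\frac12|\nabla g_i(y)-\nabla g_i(x)|^2$ [13; Theorem 2.1.5].

For the second sum let $h=\psi'+\omega$. Then $h$ is nondecreasing, and $0\le h'/(Kh)\le1$ by (9). For either order of $a$ and $b$,

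$$D_\psi(b,a)=\int_a^b\big(h(z)-h(a)\big)\,dz\ge\frac1K\int_a^b\big(h(z)-h(a)\big)\frac{h'(z)}{h(z)}\,dz=\frac1K\Big(h(b)-h(a)-h(a)\ln\frac{h(b)}{h(a)}\Big).$$

Since $\ln t\le2(\sqrt t-1)$, this is at least $\big(\sqrt{h(b)}-\sqrt{h(a)}\big)^2/K$. ∎

We now describe the routine. Let $T=2^J$ be the power of two with $\rho\sqrt K\le T<2\rho\sqrt K$, and put

$$\lambda=\ln(3mBK\Gamma\rho),\qquad\beta=66(J+1)\sqrt{K/T},$$

$$N=\big\lceil C_0\lambda^3(d+B\rho\sqrt K)\big\rceil,\qquad\sigma^{-2}=8\beta^2\ln(4N).$$

Here $C_0$ is an absolute constant, fixed in Lemma 4. Note that $J+2=O(\lambda)$ and $\sigma\le\sqrt T$. Let $\pi$ be the Gaussian measure with mean $x_0$ and covariance $\sigma^2I$.

The routine produces points $x_0,x_1,\dots$ along which $\Phi$ does not increase. For $j=0,\dots,J$, the indices $t$ with a common value of

$$\big\lfloor2^j\big(\Phi(x_0)-\Phi(x_t)\big)\big\rfloor$$

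form a *cell of level $j$*. The first point of the cell containing $t$ is its *anchor*, written $y_j(t)$. Thus $y_j(t)$ is either $y_j(t-1)$ or $x_t$. The cells are nested, and by (11) there are at most $2^{j+1}B$ cells of level $j$.

Starting from $P_0=E^n$, step $t$ is as follows.

1. Let $w_t$ be the mean of $\pi$ conditioned on $P_{t-1}$.

2. Let $X_t$ be the convex hull of $w_t$, $x_{t-1}$ and $y_0(t-1),\dots,y_J(t-1)$. Find $x_t\in X_t$ such that, with $a_t=\nabla\Phi(x_t)$,
$$\Phi(x_t)\le\Phi(x_{t-1}),\qquad a_t\cdot(v-x_t)\ge-1/T\quad\text{for all }v\in X_t.\tag{12}$$

3. Set $P_t=\{x\in P_{t-1}:a_t\cdot(x-w_t)\le0\}$. Stop if $a_t=0$ or $\pi(P_t)<e^{-N/3}$.

The anchors keep the tangent plane at $x_t$ accurate at one earlier point on every scale. Indeed, $\Phi(y_j(t))-\Phi(x_t)<2^{-j}$ and $y_j(t)\in X_t$, so (12) gives

$$D(y_j(t),x_t)\le2^{1-j},\qquad j=0,\dots,J.\tag{13}$$

**Lemma 2** The routine stops within $N$ steps, and each step can be carried out with $O(\lambda^3)$ evaluations of $\Phi$ and $\nabla\Phi$.

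**Proof** For a log-concave probability density, every half-space containing the mean has probability at least $1/e$. This is Grünbaum's inequality in the form given in [9; Lemma 5.12]. Each cut with $a_t\ne0$ therefore multiplies the measure by at most $1-1/e<e^{-1/3}$, which proves the first claim.

As long as the routine continues, $\pi(P_{t-1})\ge e^{-N/3}$. Jensen's inequality gives, for every vector $\xi$,

$$\exp\big(\xi\cdot(w_t-x_0)\big)\le\exp\big(\sigma^2|\xi|^2/2+N/3\big).$$

Taking $\xi=(w_t-x_0)/\sigma^2$ shows that $|w_t-x_0|\le\sigma\sqrt N$. By induction, every $X_t$ lies in the ball of this radius about $x_0$.

Let $\Omega$ be the convex subset of that ball on which $\Phi\le\Phi(x_0)+1$, and put $\Gamma_1=\Gamma+\rho+\sigma\sqrt N$. On $\Omega$ we have $|\nabla g_i|\le\Gamma_1$, and hence $|\nabla\Phi|\le K\Gamma_1$. Along a segment in $\Omega$, (9) shows that $u_i$ changes at a rate at most $K(u_i+\omega)\Gamma_1$. By (10), $\nabla\Phi$ is therefore Lipschitz on $\Omega$ with constant $3K^2\Gamma_1^2$. The diameter of $X_t$ is at most $2\Gamma_1$. Put

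$$L=12K^2\Gamma_1^4,\qquad\zeta=\frac1{2T^2L},\qquad\alpha=\frac{\zeta}{2K\Gamma_1^2}.$$

Suppose that $x,v\in X_t$, that $\Phi(x)\le\Phi(x_0)$, and that $\nabla\Phi(x)\cdot(v-x)<-1/T$. Moving from $x$ by the fraction $1/(TL)$ toward $v$ then lowers $\Phi$ by more than $\zeta$. Thus, if $x^\circ$ minimizes $\Phi$ on $X_t$, condition (12) holds at every point of $X_t$ whose value is at most $\min(\Phi(x_{t-1}),\Phi(x^\circ)+\zeta)$.

The gradient bound gives $\Phi\le\Phi(x^\circ)+\zeta$ throughout $x^\circ+\alpha(X_t-x^\circ)$. Apply the ellipsoid method [12] on the simplex of barycentric coordinates of $X_t$, which has dimension $J+2$. After $O\big((J+2)^2\ln((J+2)/\alpha)\big)=O(\lambda^3)$ steps, either a minimizer has been found or the ellipsoid has less volume than the simplex shrunk by the factor $\alpha$. In the second case a gradient cut has removed a point of the shrunken simplex. The point where that cut was made has value at most $\Phi(x^\circ)+\zeta$. We take for $x_t$ the best of $x_{t-1}$ and the evaluated points. ∎

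The next lemma is the main step. A penalty gradient changes because the constraint gradients change and because the trial multipliers change. Constraints whose gradients are far from their values at $\bar x$ carry little total weight. Their gradients can therefore be frozen at a coarse anchor. Coarse anchors are few, so each can contribute many directions to a subspace.

**Lemma 3** Put $M_t=1+D(\bar x,x_t)$. There is a subspace $V$, of dimension at most $d'=d+2(J+2)BT$, such that

$$\operatorname{dist}(a_t,V)\le\beta M_t$$

for every step $t$ of the run.

**Proof** Write $\Delta_i(x)=\nabla g_i(x)-\nabla g_i(\bar x)$ and $\nu=\sqrt{K/T}$. We build $V$ in three parts. The first is the span of the $\nabla g_i(\bar x)$. It then suffices to bound the distance of $\sum_iu_i(x_t)\Delta_i(x_t)$ from $V$.

For each anchor $y$ of level $j$, form a matrix $Z_{j,y}$ with $m$ columns. Its $i$th column is $\Delta_i(y)$ if

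$$|\Delta_i(y)|^2\le2^{J-j}/K,\tag{14}$$

and is zero otherwise. Add to $V$ its leading $2^{J-j}$ left singular vectors, or its whole range if the rank is smaller. The squared singular values sum to at most $m2^{J-j}/K$, so

$$\operatorname{dist}(Z_{j,y}\xi,V)\le\sqrt{m/K}\,|\xi|\quad\text{for all }\xi\in E^m.\tag{15}$$

This second part has dimension at most $\sum_j2^{j+1}B\,2^{J-j}=2(J+1)BT$.

Now fix a cell of level $J$. All its indices have the same anchors $y_0,\dots,y_J$. For $i=0,\dots,m$, let $j(i)$ be the largest $j$ for which (14) holds at $y=y_j$, and put $z_i=\Delta_i(y_{j(i)})$. If there is no such $j$, put $j(i)=-1$ and $z_i=0$. Let $I_j=\{i:j(i)=j\}$. These sets and vectors depend only on the cell.

Let $t$ belong to the cell, and abbreviate $u_i=u_i(x_t)$, $\Delta_i=\Delta_i(x_t)$ and $M=M_t$. Lemma 1 and (13) give

$$\sum_iu_i|\Delta_i|^2\le2(M-1),\qquad\sum_iu_i|\Delta_i-\Delta_i(y_j)|^2\le2^{2-j}.\tag{16}$$

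Since $|a+b|^2\le2|a|^2+2|b|^2$ and $\sum_j2^{2-j}\le8$, it follows that

$$\sum_iu_i|\Delta_i(y_j)|^2\le8M,\qquad\sum_iu_i|z_i|^2\le16M.\tag{17}$$

If $i\in I_j$ and $j<J$, then (14) fails at level $j+1$. The first inequality in (17) then gives

$$\sum_{i\in I_j}u_i\le16MK\,2^{j-J}.$$

By (10) this also holds for $j=J$. We combine it with (16) by the Cauchy–Schwarz inequality. The sum $\sum_{I_j}u_i|\Delta_i-z_i|$ is at most $8\nu\sqrt M$ for $j\ge0$, and at most $4\nu M$ for $j=-1$. Hence

$$\Big|\sum_iu_i\Delta_i-\sum_iu_iz_i\Big|\le(8J+12)\nu M.\tag{18}$$

Choose an index $t'$ of the cell with the least value of $M_{t'}$, and put $u_i'=u_i(x_{t'})$. Add the vector $\sum_iu_i'z_i$ to $V$. Taken over all cells, this third part has dimension at most $2BT$.

It remains to treat $\sum_{i\ge1}(u_i-u_i')z_i$. Let $h_i=|\sqrt{u_i+\omega}-\sqrt{u_i'+\omega}|$. Comparing both $x_t$ and $x_{t'}$ with $y_J$ by Lemma 1 and (13), we get $|h|\le\sqrt8\,\nu$. Also,

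$$|u_i-u_i'|\le h_i\sqrt{8\max(u_i,u_i',\omega)}.$$

By (17), applied at both $t$ and $t'$, the indices with $\max(u_i,u_i')\ge\omega$ contribute a vector of norm at most

$$\sqrt8\,|h|\Big(\sum_i(u_i+u_i')|z_i|^2\Big)^{1/2}\le8\nu\sqrt{32M}\le46\nu M.\tag{19}$$

Let $\xi_i=u_i-u_i'$ for the remaining indices, and $\xi_i=0$ otherwise. Then $|\xi|\le8\nu\sqrt\omega$. These indices contribute $\sum_{j=0}^JZ_{j,y_j}\xi^{(j)}$, where $\xi^{(j)}$ is the restriction of $\xi$ to $I_j$. By (15) and $\omega=K/m$, each term lies within $8\nu$ of $V$.

Adding this to (18) and (19) gives $\operatorname{dist}(a_t,V)\le(16J+66)\nu M\le\beta M$. ∎

**Lemma 4** If $C_0$ is large enough, the last point $x$ of the routine satisfies $\Phi(x)\le\Phi(\bar x)+2$.

**Proof** Suppose not. Then $\Phi(x_t)>\Phi(\bar x)+2$ at every step, and no $a_t$ is zero. So the final set $P$ has $\pi(P)<e^{-N/3}$. By (12),

$$a_t\cdot(w_t-\bar x)=a_t\cdot(w_t-x_t)+\Phi(x_t)-\Phi(\bar x)+D(\bar x,x_t)\ge M_t.\tag{20}$$

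By (10) and (16), $|a_t|\le K\Gamma+\sqrt{2KM_t}\le3K\Gamma M_t$.

Let $\Pi$ be the orthogonal projection on $V$. Let $Y$ be the set of vectors $\xi$ with

$$|\Pi\xi|\le\frac1{6K\Gamma},\qquad|(a_t-\Pi a_t)\cdot\xi|\le\frac{M_t}2\quad\text{for all }t.$$

Then $\bar x+Y\subset P$ by (20).

For a centered Gaussian vector with covariance $\sigma^2I$, the two conditions defining $Y$ are independent. The first has probability at least $(3+18K\Gamma\sigma\sqrt{d'})^{-d'}$. To see this, inscribe a cube in the ball, and use the fact that a standard normal variable lies in $[-\tau,\tau]$ with probability at least $\min(1,\tau)/3$. By Lemma 3, the second condition fails with probability at most $2N\exp(-1/(8\sigma^2\beta^2))=1/2$.

Because $Y$ is symmetric, translating it by $\bar x-x_0$ multiplies its Gaussian measure by at least $\exp(-\rho^2/(2\sigma^2))$. Therefore

$$-\ln\pi(P)\le1+4\rho^2\beta^2\ln(4N)+d'\ln\big(3+18K\Gamma\sigma\sqrt{d'}\big).$$

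Now $\rho^2\beta^2=O(\lambda^2\rho\sqrt K)$ and $d'=O(d+\lambda B\rho\sqrt K)$. The right side is thus

$$O\big(\lambda^2(\lambda+\ln C_0)(d+B\rho\sqrt K)\big),$$

which is less than $N/3$ for a sufficiently large absolute constant $C_0$. This is a contradiction. ∎

**Proof of Theorem 1** For finite $p$ take $\psi=\theta_p$ and $b=p$. For $p=\infty$ take $\psi(z)=e^z/m$ and $b=\ln(3m)$. For $\eta>0$ let

$$\Psi_\eta(x)=\sum_{i=1}^m\psi\big(g_i(x)/\eta\big),\qquad\Phi_\eta=g_0+\eta\Psi_\eta.$$

Then $\Phi_\eta=-F_{r,s}$ with $r=1/\eta$, and with $s=1/\eta$ or $s=m/\eta$ respectively.

In both cases $z\le\psi(z)/2+b$ for $z\ge0$, so $\gamma\le\eta(\Psi_\eta/2+b)$. Writing $g_0^*=g_0(x^*)$, we obtain from (7)

$$\Phi_\eta(x)\ge g_0^*+\eta\Big(\frac{\Psi_\eta(x)}2-b\Big)+\frac{|x-x^*|^2}{2\kappa}.\tag{21}$$

Feasibility of $x^*$ gives $\Phi_\eta(x^*)\le g_0^*+\eta$.

We proceed in stages. The first has $\eta=2mG$, and each later stage divides $\eta$ by $1+1/(5b)$. We claim that each stage can start from a point $y$ and end at a point $x$ with

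$$\Phi_\eta(y)\le g_0^*+26b\eta,\qquad\Phi_\eta(x)\le g_0^*+3\eta.\tag{22}$$

By (b), $\nabla g_0(x^*)$ has norm at most $G$ and lies in the span of the constraint gradients. Hence $g_i(0)\le g_i(x^*)+2G$ for $i=0,\dots,m$. In the first stage $\Psi_\eta(0)\le e$, and $y=0$ will do.

Suppose $y$ satisfies (22). By (21),

$$\Phi_\eta(y)\le\inf\Phi_\eta+27b\eta,\qquad|y-x^*|^2\le54b\kappa\eta,$$

and $\Psi_\eta\le56b$ wherever $\Phi_\eta\le\Phi_\eta(y)+\eta$. Apply the routine to the functions $g_i(\sqrt\eta\,\cdot)/\eta$, whose gradients are again 1-Lipschitz. Take $x_0=y/\sqrt\eta$, $\bar x=x^*/\sqrt\eta$ and

$$B=27b,\qquad\rho^2=54b\kappa,\qquad\Gamma=\max(1,G/\sqrt\eta),\qquad K=57b^2m^{1/p}.$$

We must check (9) and (10). For $p=\infty$ both follow from $\psi''=\psi'=\psi$. For finite $p$, Hölder's inequality gives

$$\sum_{i\ge1}u_i\le p\,m^{1/p}\,\Psi_\eta^{1-1/p}\le56p^2m^{1/p},$$

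which proves (10). If $z\ge m^{-1/p}$, then $\psi''(z)\le p\,m^{1/p}\psi'(z)$. If $z<m^{-1/p}$, then $\psi''(z)\le p^2m^{2/p-1}\le K^2/m$, because $p\ge2$. This proves (9).

Lemma 4 now supplies a point $x$ satisfying (22). By (21) and the bound on $\gamma$,

$$\Psi_\eta(x)\le8b,\qquad\gamma(x)\le5b\eta,\qquad g_0(x)\le g_0^*+3\eta.\tag{23}$$

Let $\eta'$ be the next value of $\eta$. Each term of $\Psi_{\eta'}(x)$ is at most $e$ times the corresponding term of $\Psi_\eta(x)$. For $p=\infty$ this follows from $\gamma(x)\le5b\eta$, and for finite $p$ from homogeneity. Hence

$$\Phi_{\eta'}(x)\le g_0^*+3\eta+8eb\eta'\le g_0^*+26b\eta',$$

and $x$ can start the next stage. This proves the claim.

We stop after the first stage with $5b\eta\le\epsilon$. By (23) its result is an $\epsilon$-solution. With constants depending only on $p$, there are $O(b\Lambda)$ stages, and $\lambda=O(\Lambda)$ in each. By Lemma 2 a stage costs

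$$O\big(\Lambda^6(d+b^{5/2}m^{1/(2p)}\sqrt\kappa)\big)$$

evaluations. Since $b=O(\Lambda)$, (6) follows. ∎

For $p=\infty$, the functions used in this proof are, after a change of units, Murphy's sequence with $r(k)=s(k)=a^k$, where $a=1+1/(5\ln(3m))$. His second parameter also gives exact feasibility, because changing $s$ has the same effect as shifting all the constraints.

**Corollary 1** Assume (a)–(c), and let $0<\epsilon\le1$. Suppose that, for a known $\delta\in(0,1]$, some unknown point $\hat x$ has $f(\hat x)\ge f(x^*)-\delta$ and $g_i(\hat x)\le-\delta$ for $i=1,\dots,m$. Then a strictly feasible point $x$ with $f(x)\ge f(x^*)-\epsilon$ can be found with

$$O\Big((m+\sqrt\kappa)\ln^{11}\frac{3m\kappa G}{\epsilon\delta}\Big)$$

evaluations of the exponential penalty.

**Proof** Put $\epsilon'=\frac12\min(\epsilon,\delta,1/\kappa)$, and replace each constraint function by $2(g_i+\epsilon')$. The point $x^*+(\epsilon'/\delta)(\hat x-x^*)$ is feasible for the new problem. So its solution $x'$ has $f(x')\ge f(x^*)-\epsilon'$, and (7) gives $|x'-x^*|\le1$.

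The new constraint functions are at most $-\delta$ at $\hat x$. Multipliers therefore exist, and their sum is at most $(f(x')-f(\hat x))/\delta\le1$. After rescaling by absolute constants, the new problem satisfies (a)–(c) with $d=m$ and with $2\kappa$ in place of $\kappa$.

Its exponential penalty with parameters $(r,s)$ is the original one with parameters $(2r,se^{-2r\epsilon'})$. Theorem 1 gives an $\epsilon'$-solution of the new problem, and this point has the required properties. ∎

We next show that both terms of (6) are necessary. For the power penalties the reason is that many copies of an inactive constraint can conceal the one constraint that determines the solution. Repeating a constraint $m$ times multiplies it, in effect, by $m^{1/p}$. In the exponential penalty the same repetition only shifts it by $(\ln m)/r$.

**Theorem 2** Let $1\le p\le\infty$, $m\ge2$, $\kappa\ge8$ and $0<\epsilon<1/(128\kappa)$. Suppose a deterministic method using $\theta_p$ finds an $\epsilon$-solution of every problem satisfying (a)–(c), in every dimension.

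(i) If $d=G=1$, it needs at least $c_p\,m^{1/(2p)}\sqrt\kappa$ evaluations on some problem, where $c_p>0$ depends only on $p$.

(ii) If $d=m$ and $G=m^2$, it needs at least $m/6$ evaluations on some problem.

The bounds $c_\infty\sqrt\kappa$ and $m/6$ also hold for every differentiable kernel $\theta$ on the real line.

We use a chain of the kind introduced in [12]. Given an integer $N\ge1$, let $k=2N$ and $n=3N+2$. Let $v_0,\dots,v_k$ be orthonormal in $E^n$, with $v_0$ fixed in advance, and let $x^\perp$ be the component of $x$ orthogonal to all of them. Put $\xi_0=v_0\cdot x/\sqrt k$ and $\xi_j=v_j\cdot x$ for $j\ge1$. Define

$$q(x)=\sum_{j=1}^k(\xi_{j-1}-\xi_j)^2,\qquad c=\frac14\Big(v_0+\frac1{\sqrt k}\sum_{j=1}^kv_j\Big),$$

$$Q(x)=k^2q(x)+\big(v_0\cdot x-\tfrac14\big)^2+|x^\perp|^2.$$

Then $q(c)=0$, $|c|^2=1/8$ and $q(x)\le4|x|^2$. The function $Q$ is a quadratic form in $z=x-c$. Applying the inequality $\xi_j^2\le2\xi_0^2+2kq$ to $z$ and summing over $j$ gives the left half of

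$$\tfrac13|z|^2\le Q(x)\le5k^2|z|^2.\tag{24}$$

The right half follows from $q(x)=q(z)\le4|z|^2$.

**Lemma 5** Suppose a deterministic method makes $N$ queries, and that the answer at a point $x$ is determined by the query together with $q(x)$, $\nabla q(x)$ and $x^\perp$. Then $v_1,\dots,v_k$ can be chosen so that every queried point, and the output, is orthogonal to $v_{N+1},\dots,v_k$. All these points satisfy $|x-c|^2\ge1/32$.

**Proof** When the $t$th point is named, choose $v_t$ orthogonal to the earlier $v_j$ and to all points named so far. The later $v_j$ will be orthogonal to these points too. So $\xi_j=0$ at the $t$th point for all $j\ge t$, and the answer can be computed from $v_0,\dots,v_t$.

After the output is named, choose $v_{N+1},\dots,v_k$ in the same way; the dimension $3N+2$ leaves room for this. The component of $c$ along these last vectors has squared norm $1/32$. ∎

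**Proof of Theorem 2** By (8), an output with $|x-x^*|^2\ge1/32$ is not an $\epsilon$-solution. Two problems with distant solutions have no common $\epsilon$-solution, so at least one evaluation is always needed.

*Part (i), $p$ finite.* Let

$$h(x)=4|z|^2-c\cdot z,\qquad z=x-c.$$

For $|z|\ge1/8$ we have $|z|^2\le h\le7|z|^2$. Let $A\ge42$ be a constant to be chosen. By (24), $h\le AQ/2$ in this region, and there we define

$$W=AQ-\big((AQ)^p-h^p\big)^{1/p}.$$

Let $\chi$ be a fixed smooth function of $|z|^2$ that equals 0 for $|z|\le1/8$ and 1 for $|z|\ge1/6$. Put

$$H=AQ-\chi W-(1-\chi).$$

We show that $H$ is convex when $A$ is large. In what follows $C$ denotes constants depending only on $p$.

Write $W=\varphi(AQ,h)$, where $\varphi(a,b)=a\phi(b/a)$ and $\phi(t)=1-(1-t^p)^{1/p}$. For $0<t\le1/2$, each of $\phi(t)$, $t\phi'(t)$ and $t^2\phi''(t)$ lies in $[0,Ct]$. Consequently

$$\big|a^ib^j\,\partial_a^i\partial_b^j\varphi(a,b)\big|\le Cb\qquad(i+j\le2,\ \ 0<b\le a/2).\tag{25}$$

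Let primes now denote derivatives in a fixed direction, scaled so that $Q''=2$. By (24) the direction has length at most $\sqrt3$, and $|Q'|\le2\sqrt Q$. So for $|z|\ge1/8$,

$$\frac{|Q'|}Q,\ \frac{|h'|}h\le\frac C{|z|},\qquad\frac{|Q''|}Q,\ \frac{|h''|}h\le\frac C{|z|^2}.$$

The chain rule and (25) give $|W|\le C|z|^2$, $|W'|\le C|z|$ and $|W''|\le C$. The first two derivatives of $\chi$ are bounded and vanish for $|z|\ge1/6$. Thus $|H''-2A|\le C$ everywhere, with $C$ independent of $A$ and $k$.

Fix $A\ge\max(42,C)$. Then $A\le H''\le3A$. Hence $H$ is convex, and by (24) its gradient has Lipschitz constant $15Ak^2$.

Consider the problem

$$f(x)=-\frac{|x|^2}{2\kappa},\qquad g_1=\dots=g_{m-1}=\frac{H}{\kappa(m-1)^{1/p}},\qquad g_m=\frac h\kappa.$$

Condition (a) holds provided that

$$60AN^2\le\kappa(m-1)^{1/p}.\tag{26}$$

At $c$ the first $m-1$ constraint functions are negative and have zero gradient. Also $g_m(c)=0$ and $\nabla g_m(c)=\nabla f(c)$. So $x^*=c$, the multipliers sum to 1, and (c) holds with $d=G=1$.

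For $|z|>1/6$ all the constraint functions are positive, and $H^p+h^p=(AQ)^p$. In that region,

$$F_{r,s}(x)=-\frac{|x|^2}{2\kappa}-\frac1s\Big(\frac{rAQ(x)}\kappa\Big)^p.\tag{27}$$

Apply Lemma 5, computing the answers from (27). Every queried point then has $|z|^2\ge1/32>1/36$, so these answers are the true ones. The output is not an $\epsilon$-solution. This holds for every $N$ satisfying (26), which proves (i) for finite $p$.

*Part (i), $p=\infty$ or any differentiable kernel.* Take $f=-3Q/(2\kappa)$ and $g_i\equiv-1$. By (24), conditions (a)–(c) hold with $x^*=c$ whenever $60N^2\le\kappa$. Lemma 5 applies directly.

*Part (ii).* Let $\ell=\lfloor m/2\rfloor$ and $N=\lfloor(\ell-1)/2\rfloor$. Take orthonormal vectors $b_1,\dots,b_{N+1}$ in $E^\ell$, with $b_1$ fixed, and orthonormal vectors $v_1,\dots,v_{N+1}$ in $E^{2N+2}$. With $b_{N+2}=0$, put

$$U=\sum_{j=1}^{N+1}(b_j-b_{j+1})v_j^{\mathsf T}.$$

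Let $f=-|x|^2/(2\kappa)$, and let the constraint functions be the $2\ell$ components of

$$\pm\frac{m^2}2\Big(Ux-\frac{b_1}{\sqrt{N+1}}\Big).$$

If $m$ is odd, add the constraint function $-1$.

The solution is $x^*=\sum_jv_j/\sqrt{N+1}$. The equation $U^{\mathsf T}y=x^*$ has a solution with $|y|\le N+1$, and hence with $\ell_1$-norm at most $(N+1)\sqrt\ell\le m^2/2$. This gives (b). The rows of $U$ have norm at most 2, so (c) holds with $G=m^2$.

When the $t$th point $x_t$ is named, choose $v_t$ orthogonal to all named points and to the earlier $v_j$. Then $Ux_t$ involves only $b_1,\dots,b_t$, so the constraint values are determined. The required gradient has the form $\nabla f(x_t)-U^{\mathsf T}y_t$, with $y_t$ now known. Choose $b_{t+1}$ orthogonal to $y_1,\dots,y_t$ and $b_1,\dots,b_t$, which is possible because $2N<\ell$. The gradient is then determined as well.

Finally choose $v_{N+1}$ in the same way, orthogonal also to the output $x$. Since $U^{\mathsf T}\sum_jb_j=v_{N+1}$,

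$$\Big(\sum_jb_j\Big)\cdot\Big(Ux-\frac{b_1}{\sqrt{N+1}}\Big)=-\frac1{\sqrt{N+1}}.$$

Some component of the second factor therefore has absolute value at least $1/((N+1)\sqrt\ell)$. So some constraint is violated by at least 1. At least $N+1\ge m/6$ evaluations are needed. ∎

Murphy's objection to interior penalties was the cost of finding a starting point. The last theorem shows that supplying one does not remove the difficulty. An interior penalty reveals nothing about $f$ outside the feasible region, and when that region is thin the missing information is decisive.

**Theorem 3** Consider any deterministic method that receives the values and gradients of the constraints at every queried point, but those of $f$ only at feasible points. This includes every deterministic method that sees only an interior penalty function and its gradient. Let $N\ge1$ and $\delta=1/(12800N^2)$. There is a problem satisfying (a)–(c) with $m=d=G=1$ and $\kappa=11$, and with

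$$g_1(0)=g_1(x^*)=-\delta,$$

on which the output after $N$ evaluations is not an $\epsilon$-solution for any $\epsilon<1/1408$.

**Proof** In the notation of Lemma 5, put $a=v_0-c$. Then $a\cdot c=1/8$ and $|a|^2=5/8$. Let

$$g_1(x)=\frac{q(x)}8-\delta,\qquad f(x)=-\frac1{11}\Big[\frac12|x-v_0|^2+8\max\Big(0,\ a\cdot x-\frac1{16}\Big)^2\Big].$$

Condition (a) holds because $1+16|a|^2=11$. We have $\nabla f(c)=0$, $\nabla g_1(c)=0$ and $g_1(0)=g_1(c)=-\delta$. So $x^*=c$, and (b) and (c) hold.

Apply Lemma 5, answering with the true $g_1$ and, at feasible points, with $-|x-v_0|^2/22$ in place of $f$. A feasible queried point has $\xi_k=0$ and $q(x)\le8\delta=1/(400k^2)$. Therefore

$$|\xi_j|\le\sqrt{kq(x)}\le\frac1{20\sqrt k},\qquad j=0,\dots,k.$$

Its projection on the span of $v_0,\dots,v_k$ has squared norm at most $1/200$. Since $a$ lies in that span, $a\cdot x\le1/\sqrt{320}<1/16$. The second term of $f$ vanishes near such a point, so the answers given were the true ones.

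The output has $|x-x^*|^2\ge1/32$, and (8) completes the proof. ∎

Corollary 1 applies to the problems of Theorem 3 with $\hat x=x^*$. For fixed accuracy, the exponential penalty therefore yields a feasible solution after a number of evaluations polynomial in $\ln(1/\delta)$. An interior penalty needs a number at least proportional to $\delta^{-1/2}$, even when started at a point of maximal slack.

Three matters are not settled here. For $1\le p<2$ we have only the lower bound of Theorem 2. We have not tried to reduce the power of the logarithm in (6). Finally, the routine uses exact means of truncated Gaussian measures, and we do not know whether a routine with inexpensive steps attains the same bounds.
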